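\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{The Cost of Sharing Implicit Neural Representations Among Images: Exact Worst-Case Guarantees for Linear Combination Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Implicit Neural Representations (INRs) can store $M$ images as linear combinations of $N<M$ sets of weights. For smooth losses satisfying the Polyak-\L{}ojasiewicz (PL) condition, Sanjeet \textit{et al.} bounded the training error of this method when $N=2$ and $M=3$, assuming bounds on the norms and inner products of the gradients met during training. This work removes those assumptions, treats all $N$ and $M$, and obtains bounds that cannot be improved. The bounds depend only on the hyperparameters, the smoothness and PL constants, and the initial optimality gaps. Under explicit conditions, which cover the original step sizes as well as a preconditioned rule, they give the exact worst-case error of the primary images and of the total loss at every iteration, and the exact worst-case asymptotic gap of every individual image. The asymptotic gaps are approached even on instances where all images can be represented without error. The analysis rests on a weighted sum of square roots of the gaps, which gradient descent cannot push above its initial value when the primary error dominates.
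\end{abstract}

\begin{IEEEkeywords}
Implicit Neural Representation (INR), image compression, constrained training, Polyak-\L{}ojasiewicz condition, worst-case analysis.
\end{IEEEkeywords}

\section{Introduction}

Networked cameras and sensors produce more images than can be cheaply stored or transmitted. An Implicit Neural Representation (INR) compresses an image by fitting a small network that maps coordinates to colors, and keeping only its weights. Sinusoidal networks \cite{SIREN} are well suited to this task, and Dupont \textit{et al.} \cite{COIN} used them to build a codec with one network per image.

Sanjeet \textit{et al.} \cite{Source} proposed to decode $M$ images from fixed linear combinations of $N$ jointly trained sets of weights. A similar parameterization had been used for a single task by Wortsman \textit{et al.} \cite{Wortsman}. Since the images compete for the same weights, one needs to know how much accuracy each of them can lose. Theorem 1 of \cite{Source} addresses this for $N=2$ and $M=3$. When each loss is smooth and satisfies the Polyak-\L{}ojasiewicz (PL) condition, it bounds each optimality gap by a geometrically decaying term plus a floor. The floors are expressed through three bounds on gradient norms and three bounds on inner products of gradients, assumed along the entire trajectory. They are therefore not known before training, and their sharpness is not studied.

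That analysis views the other images as a bounded error in the gradient, following Friedlander and Schmidt \cite{FS}; see also \cite{PKS}. For a single PL function without errors, the classical rate \cite{Polyak,Karimi} was improved in \cite{ADZ,HL}. Recently, Cortild and Ketels \cite{CK} found the exact factor $(1-\mu/\beta)^2$ for step size $1/\beta$, where $\beta$ and $\mu$ are the smoothness and PL constants. These rates do not apply to the combined loss, because a sum of PL functions need not be PL. To the best of our knowledge, the exact worst case for the individual terms of such a sum has not been determined.

This work determines it in the following sense. Theorem~\ref{th:upper} gives bounds for all $N$ and $M$ with no assumption on the trajectory. Theorem~\ref{th:lower} gives matching instances. Together they show, under the conditions stated there, that the worst asymptotic weighted gap of any set $J$ of images equals a product $\vartheta_JE_\star$ of two explicit numbers. The factor $E_\star$ is the largest total gap that can survive training, and $\vartheta_J$ is the largest share of it that can fall on $J$. The one-step estimate in Lemma~\ref{lem:step} is derived from an argument of \cite{CK}. The new ingredients are an invariant of the coupled iteration and a construction that moves error between images at almost no cost in total loss.

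Section~\ref{sec:method} sets up the training method, and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:bench} measures them against worst-case instances and earlier bounds. Section~\ref{sec:concl} lists the remaining questions.

\section{Training Method}\label{sec:method}

The analysis is motivated by a scalar example. Let two images share one weight $x$, with losses $\frac m2(x-\ell)^2$ and $\frac c2x^2$. While $0\le x\le\ell$, the distances to the two minimizers add up to $\ell$. Each distance is a multiple of the square root of a loss, so a weighted sum of square roots is conserved, and this determines the final errors from the initial ones. PL losses may be nonconvex and have curved sets of minimizers. We will see that the same sum nevertheless remains under control.

Let $M>N\ge1$, and let $\Theta\in\R^{N\times P}$ have the trainable weights $\theta_1,\dots,\theta_N$ as its rows. The combiners $\alpha_k=(\alpha_{k1},\dots,\alpha_{kN})^\top$, $1\le k\le M$, are nonzero and span $\R^N$. The objective of \cite{Source} is
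\begin{equation}
\cL(\Theta)=\sum_{k=1}^M\gamma_k\cL_k(w_k),\qquad w_k=\Theta^\top\alpha_k,\qquad\gamma_k>0 .
\end{equation}
We study gradient descent with a symmetric positive definite $N\times N$ step matrix $H$,
\begin{equation}\label{eq:gd}
\Theta^{(t+1)}=\Theta^{(t)}-H\nabla\cL(\Theta^{(t)}),\qquad
\nabla\cL(\Theta)=\sum_k\gamma_k\alpha_k\nabla\cL_k(w_k)^\top .
\end{equation}
A diagonal $H$ assigns one step size to each set of weights, as in \cite{Source}. All norms of vectors and matrices are Euclidean (Frobenius) unless indicated.

\section{Convergence Analysis}\label{sec:conv}

We keep the two standing assumptions of \cite{Source}, reading smoothness as Lipschitz continuity of the gradient, as its proof does.

\begin{assumption}[Smoothness]\label{as:1}
Each $\nabla\cL_k$ is $\beta_k$-Lipschitz.
\end{assumption}

\begin{assumption}[PL Condition]\label{as:2}
Each $\cL_k$ has a minimum, and the gap $\Delta_k=\cL_k-\min\cL_k$ satisfies $\|\nabla\cL_k\|^2\ge2\mu_k\Delta_k$ with $0<\mu_k<\beta_k$. We write $\kappa_k=\beta_k/\mu_k$.
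\end{assumption}

Let $S=\sum_k\gamma_k\beta_k\alpha_k\alpha_k^\top$, and call $H$ \emph{stable} if $H\prec2S^{-1}$. Such a restriction is needed: if $HS$ has an eigenvalue above $2$, then \eqref{eq:gd} can diverge for $\cL_k(w)=\frac{\beta_k}2\|w\|^2$. For a set $J$ of images with complement $J^c$, define
\[
D^J_t=\sum_{k\in J}\gamma_k\Delta_k(w_k^{(t)}),\qquad E_t=D_t^J+D_t^{J^c},
\]
and
\begin{equation}\label{eq:share}
\vartheta_J=\max_{\xi\ne0,\ \sum_k\xi_k\alpha_k=0}\ 
\frac{\sum_{k\in J}\xi_k^2/(\gamma_k\mu_k)}
{\sum_{k\in J}\xi_k^2/(\gamma_k\mu_k)+\sum_{k\notin J}\xi_k^2/(\gamma_k\beta_k)} .
\end{equation}

Fix any nonempty set $I$ of images whose combiners are linearly independent. We call these images \emph{primary} and the others \emph{secondary}. This choice does not affect the algorithm, and any single image may serve as $I$. Put $D_t=D_t^I$, $R_t=E_t-D_t$, and
\begin{equation}\label{eq:cE}
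\cE(\vartheta)=\max_{0\le\sigma\le\vartheta}\Big(\sqrt{\sigma D_0}+\sqrt{(1-\sigma)R_0}\Big)^2 .
\end{equation}
We assume $E_0>0$, since otherwise the iterates do not move. The maximum is attained at $\sigma=\min\{\vartheta,D_0/E_0\}$, and it equals $E_0$ when $D_0\le\vartheta E_0$.

Let $u_k=H^{1/2}\alpha_k$, let $\Pi$ be the orthogonal projector onto the span of $\{u_k\}_{k\in I}$, and set
\[
K=\sum_{k\in I}\gamma_k\mu_ku_ku_k^\top,\qquad Q=\sum_{k\notin I}\gamma_k\beta_ku_ku_k^\top .
\]
Let $m$ be the least nonzero eigenvalue of $K$. The finite-time bounds use a \emph{coupling constant} $c$ and the step-size condition
\begin{equation}\label{eq:cond}
\sum_{k\in I}\gamma_k\beta_ku_ku_k^\top\preceq\Id,\qquad
Q\preceq c\,\Pi+2(\Id-\Pi),\qquad 0<c\le1-m .
\end{equation}
Every $H\preceq S^{-1}$ admits such a $c$, since then $Q\preceq\Id-m\Pi$ and $m<1$. We call the setup \emph{aligned} if \eqref{eq:cond} holds and some unit vector $v$ satisfies $Kv=mv$ and $Qv=cv$. Alignment is used only to prove sharpness. There are two main examples, both stable.

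\textbf{Rule A (step sizes of \cite{Source}):} Here $w_j=\theta_j$ for $j\le N$, $I=\{1,\dots,N\}$, and $H=\mathrm{diag}(1/(\gamma_j\beta_j))$. Then $\Pi=\Id$ and $m=1/\kappa$, where $\kappa=\max_{j\le N}\kappa_j$. We take $c=\lambda_{\max}(Q)$ and require $c\le1-1/\kappa$. The setup is aligned when the primary losses are given the common condition number $\kappa$.

\textbf{Rule B (preconditioned steps):} Here $H=S^{-1}$ and $I=\{i\}$, for any image whose leverage score $h_i=\gamma_i\beta_i\alpha_i^\top S^{-1}\alpha_i$ is less than $1$. Then $m=h_i/\kappa_i$ and $Q=\Id-h_i\Pi$. The setup is aligned with $c=1-h_i$, whatever the $\gamma_k$ are.

\begin{theorem}[Convergence of Linear Combination Training for All $N$ and $M$]\label{th:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $H$ be stable.

\textbf{\textbullet\ Asymptotic Share of Any Set of Images:} The sequence $E_t$ is nonincreasing, and for every $J$,
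\begin{equation}\label{eq:asym}
\limsup_{t\to\infty}D_t^J\le\vartheta_J\lim_{t\to\infty}E_t .
\end{equation}

For the remaining statements, assume \eqref{eq:cond} and put
\[
r=1-m-c,\qquad\vartheta=\frac c{m+c},\qquad E_\star=\cE(\vartheta).
\]

\textbf{\textbullet\ Convergence for the Primary Images:} For every $t\ge0$,
\begin{align}
\sqrt{D_t}&\le r^t\sqrt{D_0}+(1-r^t)\sqrt{\vartheta E_\star}&&\text{if }D_0\ge\vartheta E_0,\label{eq:primary}\\
D_t&\le r^tD_0+(1-r^t)\,\vartheta E_\star&&\text{if }D_0\le\vartheta E_0.\label{eq:primary2}
\end{align}

\textbf{\textbullet\ Convergence for the Total Loss and the Secondary Images:} For every $t\ge0$,
\begin{equation}\label{eq:total}
E_t\le E_\star+r^{2t}(E_0-E_\star),
\end{equation}
and $R_t\le E_\star$. In particular, for every $J$,
\begin{equation}\label{eq:floor}
\limsup_{t\to\infty}D_t^J\le\vartheta_JE_\star .
\end{equation}
\end{theorem}

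The proof needs an estimate for one perturbed step. Inequality \eqref{eq:basic} below is standard \cite{FS}. Inequality \eqref{eq:ck} and its derivation are taken from the proof of \cite[Lemma 2.1]{CK}.

\begin{lemma}[One Perturbed Step]\label{lem:step}
Let $0<m<1$. Let $\phi\ge0$ have a Lipschitz gradient on a Euclidean space, with $\|\nabla\phi\|^2\ge2m\phi$ and
$\phi(z)\le\phi(x)+\langle\nabla\phi(x),z-x\rangle+\frac12\|z-x\|^2$ for all $x,z$. Given $x$ and $e$, put
\[
g=\nabla\phi(x),\quad a=\sqrt{2\phi(x)/m},\quad a^+=\sqrt{2\phi(x-g-e)/m},\quad d=\|g\|-\|e\| .
\]
Then
\begin{equation}\label{eq:basic}
\phi(x-g-e)\le(1-m)\phi(x)+\tfrac12\|e\|^2 .
\end{equation}
If $\|e\|\le ma$, then also
\begin{equation}\label{eq:refined}
m(a^+)^2\le m(a-d)^2-(\|g\|-ma)^2\qquad\text{and}\qquad a^+\le a-d .
\end{equation}
\end{lemma}

\begin{proof}
Write $G=\|g\|$, $\nu=\|e\|$, $s=ma$, and $s^+=ma^+$. The hypotheses give $G\ge s$ and
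\begin{equation}\label{eq:descent}
2\phi(z)\le2\phi(x)-G^2+\|z-x+g\|^2 .
\end{equation}
Taking $z=x-g-e$ proves \eqref{eq:basic}. Taking $z=x-g$ gives $G^2\le ma^2$. Hence $d\le a$, and there is $\omega\ge0$ with $s^2=mG^2+(1-m)\omega^2$.

Assume $\nu\le s$, so that $d\ge0$, and let $\tau=\max\{\omega-\nu,0\}$. If $s^+>0$, follow the unit-speed gradient ascent curve of $\phi$ from $x-g-e$ for length $\tau$. By the PL inequality, the gradient stays away from zero, and $\sqrt{2m\phi}$ grows at rate at least $m$. The endpoint lies within $\nu+\tau$ of $x-g$, so \eqref{eq:descent} yields
\begin{equation}\label{eq:ck}
(s^++m\tau)^2\le(1-m)\omega^2+m(\nu+\tau)^2 .
\end{equation}
When $\tau>0$, this reads $s^+\le(1-m)\omega+m\nu$. Thus, whether or not $\tau>0$,
\[
(s^+)^2\le(1-m)\omega^2+m\nu^2-m(1-m)\tau^2 .
\]
The right side is nonnegative, so this holds for $s^+=0$ too. Since $G=\nu+d$ and $\omega\le\nu+\tau$, the triangle inequality in $\R^2$ with weights $m$ and $1-m$ gives $s\le\nu+\sqrt{md^2+(1-m)\tau^2}$. Therefore $(1-m)\tau^2\ge(s-\nu)^2-md^2$, and
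\[
(s^+)^2\le s^2-mG^2+m\nu^2-m(s-\nu)^2+m^2d^2=(s-md)^2-m(G-s)^2 .
\]
Dividing by $m$ gives the first part of \eqref{eq:refined}. The second follows because $d\le a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In the variable $Z=H^{-1/2}\Theta$, we have $w_k=Z^\top u_k$, and \eqref{eq:gd} is gradient descent with unit step. Write $g_k=\nabla\cL_k(w_k)$. We drop the index $t$ where possible and mark the next iterate by $+$.

\textbf{Asymptotic Share of Any Set of Images:} Smoothness gives
\[
E^+\le E-\big(1-\tfrac12\lambda_{\max}(H^{1/2}SH^{1/2})\big)\|Z^+-Z\|^2 .
\]
By stability, $E_t$ is nonincreasing and $\nabla\cL(\Theta^{(t)})\to0$. Smoothness also gives $\|g_k\|^2\le2\beta_k\Delta_k$. Hence the $M\times P$ matrix with rows $\gamma_kg_k^\top$ is bounded, and each of its columns is within $o(1)$ of the subspace $\{\xi:\sum_k\xi_k\alpha_k=0\}$. Applying \eqref{eq:share} to each column and summing,
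\[
(1-\vartheta_J)\sum_{k\in J}\frac{\gamma_k\|g_k\|^2}{\mu_k}\le\vartheta_J\sum_{k\notin J}\frac{\gamma_k\|g_k\|^2}{\beta_k}+o(1).
\]
The sum on the left is at least $2D^J$, and the sum on the right is at most $2(E-D^J)$. This proves \eqref{eq:asym}.

\textbf{Reduction to Two Scalars:} Split $Z=x+y$ with $x=\Pi Z$. The primary gap is a function $\phi(x)$ of $x$ alone, and it satisfies the quadratic upper bound of Lemma~\ref{lem:step} by \eqref{eq:cond}. Its gradient is $CW$, where $C$ has columns $\sqrt{\gamma_k\mu_k}\,u_k$ and $W$ has rows $\sqrt{\gamma_k/\mu_k}\,g_k^\top$, $k\in I$. The columns of $C$ are independent and $CC^\top=K$. Thus $\|\nabla\phi\|^2\ge m\|W\|^2\ge2m\phi$, and the lemma applies.

Let $R(x,y)$ be the secondary gap, and put
\[
g=\nabla\phi(x),\quad e=\nabla_xR(x,y),\quad d=\|g\|-\|e\|,\quad a=\sqrt{2D/m},\quad b=\sqrt{2R/c}.
\]
The update is $x^+=x-g-e$ and $y^+=y-\nabla_yR$. By smoothness and \eqref{eq:cond}, increments $x'$ and $y'$ in the two subspaces satisfy
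\[
R(x+x',y+y')\le R+\langle e,x'\rangle+\tfrac c2\|x'\|^2+\langle\nabla_yR,y'\rangle+\|y'\|^2 .
\]
The choice $x'=-e/c$, $y'=0$ shows that $\|e\|\le cb$. For the actual step, the last two terms cancel, so
$2R^+\le cb^2-2\langle e,g+e\rangle+c\|g+e\|^2$. The coefficient of $\langle e,g\rangle$ here is $-2(1-c)\le0$. The Cauchy-Schwarz inequality therefore gives
\begin{equation}\label{eq:R}
2R^+\le cb^2+2\|e\|d+cd^2 .
\end{equation}
Also, \eqref{eq:basic} gives
\begin{equation}\label{eq:D}
D^+\le(1-m)D+cR=rD+(1-r)\vartheta E .
\end{equation}
If $D_0\le\vartheta E_0$, then $E_\star=E_0\ge E_t\ge R_t$. This gives \eqref{eq:total} and the bound on $R_t$, and \eqref{eq:D} gives \eqref{eq:primary2}.

From now on, let $D_0\ge\vartheta E_0$, which is equivalent to $ma_0\ge cb_0$. Put $\ell=a_0+b_0$ and $a_\star=\vartheta\ell$. Direct computation shows that
\begin{equation}\label{eq:id}
2E=\frac{mc(a+b)^2+(ma-cb)^2}{m+c},\qquad
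2E_\star=\frac{mc\,\ell^2}{m+c}=(ma_\star)^2\Big(\frac1m+\frac1c\Big),\qquad
2\vartheta E_\star=ma_\star^2 .
\end{equation}
Since $2E=(ma)^2/m+(cb)^2/c$, it follows that
\begin{equation}\label{eq:box}
\max\{ma,cb\}\le ma_\star\quad\Longrightarrow\quad E\le E_\star .
\end{equation}

\textbf{The Invariant:} We claim that every iterate is in at least one of the states
\[
\text{(i)}\quad a+b\le\ell\ \text{ and }\ ma\ge cb,\qquad\qquad\text{(ii)}\quad E\le E_\star .
\]
The initial point is in state (i), and state (ii) persists because $E$ is nonincreasing. Consider a point in state (i), and let $q=ma-cb$. Then $\|e\|\le cb\le ma\le\|g\|$, so $d\ge q\ge0$. By \eqref{eq:refined} and \eqref{eq:R},
\[
a^+\le a-d,\qquad b^+\le b+d,\qquad\text{and hence}\qquad a^++b^+\le\ell .
\]
Adding the first part of \eqref{eq:refined} to \eqref{eq:R}, and using $\|g\|-ma=d-(ma-\|e\|)$, we get
\begin{equation}\label{eq:drop}
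2E^+\le2E-rd^2-(ma-\|e\|)^2\le2E-rd^2-q^2 .
\end{equation}
On the other hand, \eqref{eq:id} gives
\begin{equation}\label{eq:excess}
2(E-E_\star)\le q^2/(1-r).
\end{equation}
If $d\ge q/(1-r)$, then $rd^2+q^2\ge q^2/(1-r)$, so the next point is in state (ii). If $d<q/(1-r)$, then
\[
cb^+\le c\Big(b+\frac q{m+c}\Big)=\frac{mc(a+b)}{m+c}\le ma_\star .
\]
In that case either $ma^+\ge cb^+$, which is state (i), or \eqref{eq:box} gives state (ii). The claim follows. By \eqref{eq:id}, state (ii) also implies $a+b\le\ell$, so this inequality holds at every iteration.

\textbf{Convergence for the Total Loss and the Secondary Images:} In state (i), combining \eqref{eq:drop}, $d\ge q$, and \eqref{eq:excess} gives
\[
E^+-E_\star\le E-E_\star-\tfrac12(1+r)q^2\le r^2(E-E_\star).
\]
In state (ii), $E^+\le E_\star$. Induction proves \eqref{eq:total}, and \eqref{eq:floor} follows from \eqref{eq:asym}. The bound $R\le E_\star$ is clear in state (ii). In state (i) it follows from $cb\le mc(a+b)/(m+c)\le ma_\star$ and \eqref{eq:id}.

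\textbf{Convergence for the Primary Images:} If $a\ge a_\star$, then $\|e\|\le cb\le c(\ell-a)\le ma_\star\le ma$. So \eqref{eq:refined} applies and gives
\[
a^+\le a-ma+c(\ell-a)=a_\star+r(a-a_\star).
\]
If $a<a_\star$, then $E\le E_\star$ in both states, by \eqref{eq:box}. As $D<\vartheta E_\star$, inequality \eqref{eq:D} gives $a^+\le a_\star$. Since $a_0\ge a_\star$ and $r\ge0$, induction yields $a_t\le a_\star+r^t(a_0-a_\star)$. Multiplying by $\sqrt{m/2}$ proves \eqref{eq:primary}.
\end{proof}

\begin{remark}[Interpretation for Two Networks and Three Images]\label{rem:23}
Use Rule A with $N=2$, $M=3$, and $\kappa_1=\kappa_2=\kappa$. Let $c_j=\gamma_3\beta_3\alpha_{3j}^2/(\gamma_j\beta_j)$. Then $c=c_1+c_2$, $r=1-1/\kappa-c$, and $\vartheta=\kappa c/(1+\kappa c)$. Up to scaling, the only vector in \eqref{eq:share} is $(\alpha_{31},\alpha_{32},-1)$, so
\[
\vartheta_{\{1\}}=\frac{\kappa c_1}{1+\kappa c_1+c_2},\qquad
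\vartheta_{\{2\}}=\frac{\kappa c_2}{1+c_1+\kappa c_2},\qquad
\vartheta_{\{3\}}=\frac{\kappa_3}{\kappa_3+c}.
\]
Let $\gamma_3\to0$ with the other data fixed. Then $E_\star\le(\sqrt{\vartheta D_0}+\sqrt{R_0})^2=O(\gamma_3)$. Hence the asymptotic primary gaps are $O(\gamma_3^2)$, and the gap of the third image is at most $E_\star/\gamma_3=O(1)$ throughout training.
\end{remark}

\begin{remark}[Interpretation for the Choice of Combiners]
For a single image, substitute $n_k=\xi_k/\sqrt{\gamma_k\beta_k}$ in \eqref{eq:share}. The largest value of $n_i^2/\|n\|^2$ is $1-h_i$, and so
\[
\vartheta_{\{i\}}=\frac{\kappa_i(1-h_i)}{\kappa_i(1-h_i)+h_i}.
\]
Under Rule B this equals $\vartheta$, and $r=h_i(1-1/\kappa_i)$, which is below $h_i$ however ill-conditioned the loss is. The scores satisfy $\sum_ih_i=N$. For a common condition number, both the largest share and the largest $r$ are therefore minimized by $h_i=N/M$. When $N=2$ and the products $\gamma_k\beta_k$ are equal, the combiners $\alpha_k=(\cos\frac{\pi k}M,\sin\frac{\pi k}M)^\top$ achieve this.
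\end{remark}

\section{Benchmarking}\label{sec:bench}

\subsection{Worst-Case Instances}

Fix the $\alpha_k,\gamma_k,\beta_k,\mu_k$, a stable $H$, a primary set $I$, and numbers $D_0,R_0\ge0$ with $E_0=D_0+R_0>0$. An \emph{instance} consists of losses satisfying Assumptions~\ref{as:1} and~\ref{as:2} with these constants, and an initial point with these two gaps.

\begin{theorem}[Exactness of the Bounds]\label{th:lower}
The following instances exist.

\textbf{\textbullet\ Equality at Every Iteration:} If the setup is aligned and $D_0\ge\vartheta E_0$, one instance attains equality in \eqref{eq:primary} and \eqref{eq:total} for all $t$.

\textbf{\textbullet\ Asymptotic Gap of Any Set of Images:} Suppose that any $N$ of the combiners are linearly independent, $P\ge N+2$, and
\begin{equation}\label{eq:init}
R_0\le\vartheta_{I^c}E_0 .
\end{equation}
For every $J$ and $\epsilon>0$, there is an instance with $C^\infty$ losses in which some $\Theta$ minimizes all $M$ losses simultaneously, and yet
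\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}D_t^J\ge\vartheta_J\,\cE(\vartheta_I)-\epsilon .
\end{equation}
Consequently, the supremum of $\limsup_tD_t^J$ over all instances is exactly $\vartheta_JE_\star$ if the setup is aligned. It is exactly $\vartheta_JE_0$, for every stable $H$, if $D_0\le\vartheta_IE_0$.
\end{theorem}

Condition \eqref{eq:init} is automatic if there are more than $N$ secondary images, since then $\vartheta_{I^c}=1$. It is also automatic if $D_0\ge\vartheta_IE_0$, since $\vartheta_I+\vartheta_{I^c}\ge1$. The independence condition holds for the equally spaced combiners used in the experiments of \cite{Source}.

\begin{proof}
Coordinates of $w$ that are not mentioned do not enter the losses.

\textbf{Equality at Every Iteration:} Take $a_0,b_0,\ell,a_\star$ as in the previous proof, and let $v$ be the common eigenvector. For scalar $w$, put $\cL_k(w)=\frac{\mu_k}2(w-\ell u_k^\top v)^2$ for $k\in I$, and $\cL_k(w)=\frac{\beta_k}2w^2$ otherwise. Then $D=\frac12(Z-\ell v)^\top K(Z-\ell v)$ and $R=\frac12Z^\top QZ$. Starting from $Z=b_0v$, the iterates are $(\ell-a_t)v$ with $a_t=a_\star+r^t(a_0-a_\star)$. This is equality in \eqref{eq:primary}. Moreover, $a_t+b_t=\ell$ and $ma_t-cb_t=r^t(ma_0-cb_0)$, so \eqref{eq:id} gives equality in \eqref{eq:total}.

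\textbf{Choice of the Residuals:} The second instance works in two phases. A fast phase brings the total gap down to about $\cE(\vartheta_I)$. A slow drift then moves the largest possible share of it onto $J$.

For $\lambda\in\prod_k(\mu_k,\beta_k)$, equip $\R^M$ with the inner product $\langle\rho,\rho'\rangle_\lambda=\frac12\sum_k\gamma_k\lambda_k\rho_k\rho_k'$. Call $\rho$ \emph{balanced} if $\|\rho\|_\lambda=1$ and $\sum_k\gamma_k\lambda_k\rho_k\alpha_k=0$. The latter means that $\rho$ is orthogonal to $(\alpha_k^\top Y)_k$ for all $Y\in\R^N$. Let $\rho_J$ denote $\rho$ with its entries outside $J$ set to zero. With $\xi_k=\gamma_k\lambda_k\rho_k$,
\[
\|\rho_J\|_\lambda^2=\frac{\sum_{k\in J}\xi_k^2/(\gamma_k\lambda_k)}{\sum_k\xi_k^2/(\gamma_k\lambda_k)} .
\]
This is a continuous function of $\lambda$ and of the line spanned by $\xi$, which range over a connected set. Its values thus form an interval, whose endpoints are $1-\vartheta_{J^c}$ and $\vartheta_J$.

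Fix $\zeta\in(0,1)$. Choose $\lambda^{(1)}$ and a balanced $\rho^{(1)}$ with $\|\rho^{(1)}_J\|^2_{\lambda^{(1)}}\ge\vartheta_J-\zeta$.

Next, the independence assumptions give $0<\vartheta_I<1$. By \eqref{eq:init}, the number $\min\{\vartheta_I,D_0/E_0\}$ lies in $[1-\vartheta_{I^c},\vartheta_I]$. We can therefore choose $\lambda^{(2)}$ and a balanced $n$ such that $\sigma=\|n_I\|^2_{\lambda^{(2)}}\in(0,1)$ and
$(\sqrt{\sigma D_0}+\sqrt{(1-\sigma)R_0})^2\ge\cE(\vartheta_I)-\zeta$. Put
\[
z=\sqrt{D_0/\sigma}\;n_I+\sqrt{R_0/(1-\sigma)}\;n_{I^c}.
\]
Decompose $z$ orthogonally for $\lambda^{(2)}$ as $z_k=\sqrt{V_0}\,\rho_k^{(2)}-\alpha_k^\top Y^0$, with $\rho^{(2)}$ balanced. Then $V_0\ge\langle z,n\rangle^2_{\lambda^{(2)}}$, so $V_0>0$ and $V_0\ge\cE(\vartheta_I)-\zeta$.

\textbf{Construction of the Losses:} Let $V(s)=V_0\big(1-\zeta+\zeta(s-1)^2\big)$. Choose compactly supported $C^\infty$ functions $p_1,p_2,\chi$ on $\R$ such that
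\[
p_1(s)=\sqrt{V(s)}\sin\tfrac{\pi s}2,\quad p_2(s)=\sqrt{V(s)}\cos\tfrac{\pi s}2\quad\text{on }[-1,3],\qquad\chi=1\quad\text{on }[-1,1].
\]
For $w=(y_1,y_2,x)\in\R\times\R\times\R^N$, let $s_k(x)=\alpha_k^\top x/\|\alpha_k\|^2$. For small $\delta>0$, define
\begin{equation}\label{eq:hard}
\cL_k(w)=\sum_{l=1}^2\frac{\lambda_k^{(l)}}2\Big(y_l-\rho_k^{(l)}p_l(\delta s_k(x))\chi(\delta y_l)\Big)^2
+\frac{\lambda_k^{(1)}}2\|x-s_k(x)\alpha_k\|^2 .
\end{equation}
Constants in $O(\cdot)$ below may depend on all previous choices, but not on $\delta$ or $t$.

We have $\cL_k=\frac12\|\Phi_k\|^2$ for a map $\Phi_k$ into $\R^2\times\alpha_k^\perp$. Its Jacobian $\Phi_k'$ is everywhere within $O(\delta)$ of a fixed surjection with singular values $(\lambda_k^{(1)})^{1/2}$ and $(\lambda_k^{(2)})^{1/2}$. Hence $\|\nabla\cL_k\|^2\ge2(\min_l\lambda_k^{(l)}-O(\delta))\cL_k$. Only the first two components of $\Phi_k$ are nonlinear. The Hessian of component $l$ is $O(\delta^2)$, and it vanishes unless $y_l=O(1/\delta)$, in which case the component itself is $O(1/\delta)$. Thus $\nabla^2\cL_k=\Phi_k'^\top\Phi_k'+O(\delta)$ everywhere.

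Write $\Theta=[Y_1\ Y_2\ \Xi]$ with $Y_l\in\R^N$ and $\Xi\in\R^{N\times N}$, so that $w_k=(\alpha_k^\top Y_1,\alpha_k^\top Y_2,\Xi^\top\alpha_k)$. All losses vanish when $Y_1=Y_2=0$ and $\Xi$ is a large enough multiple of $\Id$. Since $\mu_k<\lambda_k^{(l)}<\beta_k$, both assumptions hold for small $\delta$. We start at $Y_1=0$, $Y_2=Y^0$, $\Xi=0$. For small $\delta$, the initial losses are $\frac12\lambda_k^{(2)}z_k^2$, which gives the prescribed $D_0$ and $R_0$.

\textbf{Confinement of the Iterates:} Put $s=\delta\,\mathrm{tr}(\Xi)/N$, and abbreviate $s_k=s_k(\Xi^\top\alpha_k)$. On the set $\{\cL\le E_0\}$, which contains all iterates, \eqref{eq:hard} gives $Y_l=O(1)$. So the factors $\chi$ equal $1$ near this set. It also gives $\sum_k\|\Xi^\top\alpha_k-s_k\alpha_k\|^2=O(1)$.

This quadratic form in $\Xi$ vanishes exactly when every $\alpha_k$ is an eigenvector of $\Xi^\top$. As $\alpha_{N+1}$ has no zero coefficient in the basis $\alpha_1,\dots,\alpha_N$, that happens only for multiples of $\Id$. Therefore $\Xi=(s/\delta)\Id+O(1)$ and $\delta s_k=s+O(\delta)$. Because the $\rho^{(l)}$ are balanced, we obtain on this set
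\begin{equation}\label{eq:barrier}
\cL\ge p_1(s)^2+p_2(s)^2-O(\delta)=V(s)-O(\delta)\qquad\text{whenever }s\in[-1,3].
\end{equation}

At $\delta=0$ the losses \eqref{eq:hard} are quadratic. Gradient descent then keeps $Y_1=0$ and $\Xi=0$, and by stability it drives $Y_2$ to $0$ and $\cL$ to $V_0$. Any fixed iterate depends continuously on $\delta$. Hence there is $T$ such that, for all small $\delta$, iterate $T$ has $|s|<\frac12$ and $\cL\le(1+\zeta)V_0$.

On $[-1,-\frac12]\cup[\frac52,3]$ we have $V\ge(1+\frac54\zeta)V_0$. By \eqref{eq:barrier} and monotonicity of the loss, $s$ avoids these two intervals from time $T$ on. The gradients are $O(1)$, so $s$ changes by $O(\delta)$ per step and cannot jump over them. Thus $s\in(-\frac12,\frac52)$ for $t\ge T$, and the iterates are bounded.

\textbf{Location of the Limit Points:} Since $\nabla\cL(\Theta^{(t)})\to0$, every limit point is stationary. At such a point, the equation $\nabla_{Y_l}\cL=0$ and balance give
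\[
\Big(\sum_k\gamma_k\lambda_k^{(l)}\alpha_k\alpha_k^\top\Big)Y_l=\sum_k\gamma_k\lambda_k^{(l)}\rho_k^{(l)}p_l(\delta s_k)\alpha_k=O(\delta),
\]
so $Y_l=O(\delta)$. Now differentiate with respect to $\Xi$ in the direction $\Id/\delta$. This increases each $\delta s_k$ at unit speed and leaves the last term of \eqref{eq:hard} unchanged. Therefore
\[
0=\sum_{l,k}\gamma_k\lambda_k^{(l)}\big(\rho_k^{(l)}p_l(\delta s_k)-\alpha_k^\top Y_l\big)\rho_k^{(l)}p_l'(\delta s_k)=V'(s)+O(\delta),
\]
and $s=1+O(\delta)$. Keeping only the terms with $l=1$, every limit point satisfies
\[
D^J\ge\|\rho_J^{(1)}\|^2_{\lambda^{(1)}}(1-\zeta)V_0-O(\delta).
\]
Choosing first $\zeta$ and then $\delta$ small proves \eqref{eq:lower}.

\textbf{Matching the Upper Bounds:} In an aligned setup, put $\xi_k=c\gamma_k\mu_ku_k^\top v$ for $k\in I$, and $\xi_k=-m\gamma_k\beta_ku_k^\top v$ otherwise. Then $\sum_k\xi_ku_k=cKv-mQv=0$, and the ratio in \eqref{eq:share} for $I$ is $c^2m/(c^2m+m^2c)=\vartheta$. Hence $\vartheta_I\ge\vartheta$ and $\cE(\vartheta_I)\ge E_\star$, so \eqref{eq:lower} matches \eqref{eq:floor}. If $D_0\le\vartheta_IE_0$, then $\cE(\vartheta_I)=E_0$, and \eqref{eq:lower} matches \eqref{eq:asym}.
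\end{proof}

\begin{remark}[Interpretation of the Lower Bound]
The two assumptions do not guarantee a small error even when an exact joint representation exists and the condition numbers are arbitrarily close to $1$. In the setting of \eqref{eq:lower}, take $M\ge N+2$, $I=J=\{i\}$, $h_i=N/M$, and $D_0=E_0/M$. Then $\vartheta_{\{i\}}>1-N/M$ and $\cE(\vartheta_I)=E_0$. For every stable $H$, training can leave image $i$ with more than $M-N$ times its initial gap.
\end{remark}

\subsection{Comparison with Existing Bounds}

Theorem~\ref{th:upper} supplies the gradient bounds that \cite{Source} assumes, since $\|\nabla\cL_k\|^2\le2\beta_k\Delta_k$. Monotonicity of the loss alone would give only $\|\nabla\cL_3\|^2\le2\beta_3E_0/\gamma_3$. Inserting this in \cite[Theorem 1]{Source} yields a primary floor of order $\gamma_3$, whereas Remark~\ref{rem:23} gives order $\gamma_3^2$, and Theorem~\ref{th:lower} shows that its constant is exact. As for the range of step sizes, the proof in \cite{Source} uses $c\le1$ for the third image. Under those step sizes, \eqref{eq:asym} needs $c<1$ and the finite-time bounds need $c\le1-1/\kappa$.

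Lemma~\ref{lem:step} also sharpens the earlier bounds under their own hypotheses, with no further restriction on $c$. Each of the three bounds in \cite{Source} is obtained by writing
\[
w_i^{(t+1)}=w_i^{(t)}-\beta_i^{-1}\big(\nabla\cL_i(w_i^{(t)})+e^{(t)}\big),\qquad\|e^{(t)}\|^2\le2\mu_i\Lambda,
\]
where $\Lambda$ is the stated floor. With $r_i=1-1/\kappa_i$ and $\Delta^{(t)}=\Delta_i(w_i^{(t)})$, the conclusion there is $\Delta^{(t)}\le r_i^t\Delta^{(0)}+(1-r_i^t)\Lambda$.

Apply the lemma to $\phi=\Delta_i/\beta_i$, with $m=1/\kappa_i$ and error $e^{(t)}/\beta_i$. If $\Delta^{(t)}\ge\Lambda$, then \eqref{eq:refined} gives $\sqrt{\Delta^{(t+1)}}\le r_i\sqrt{\Delta^{(t)}}+(1-r_i)\sqrt\Lambda$. Otherwise, \eqref{eq:basic} gives $\Delta^{(t+1)}\le\Lambda$. So whenever $\Delta^{(0)}\ge\Lambda$,
\[
\Delta^{(t)}\le\Big(r_i^t\sqrt{\Delta^{(0)}}+(1-r_i^t)\sqrt\Lambda\Big)^2 .
\]
This is smaller than the earlier bound by $r_i^t(1-r_i^t)(\sqrt{\Delta^{(0)}}-\sqrt\Lambda)^2$. At $\Lambda=0$ it reduces to the exact single-function rate of \cite{CK} for this step size, which is also the limit of \eqref{eq:primary} as $c\to0$ under Rule A.

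\section{Conclusion and Future Work}\label{sec:concl}

This work bounded the errors of linear combination training for all $N$ and $M$ using only smoothness and the PL condition, and constructed matching instances. With preconditioned steps, combiners in general position, and $M,P\ge N+2$, the worst asymptotic gap of every image is now known for all values of $D_0$ and $R_0$. With the original step sizes and a common primary condition number, it is known under \eqref{eq:cond} and \eqref{eq:init}.

We do not claim that \eqref{eq:primary2} is exact at finite $t$. The exact asymptotic gap also remains open when \eqref{eq:init} fails, and for setups that are not aligned when $D_0>\vartheta_IE_0$. Finally, as in \cite{Source}, the two assumptions are hypotheses on the losses and are not verified for a particular network. Theorem~\ref{th:lower} shows that any proof of a vanishing gap for sinusoidal networks must use more of their structure.

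\begin{thebibliography}{00}
\bibitem{SIREN} V. Sitzmann, J. N. P. Martel, A. W. Bergman, D. B. Lindell, and G. Wetzstein, ``Implicit neural representations with periodic activation functions,'' \textit{NeurIPS}, 2020.
\bibitem{COIN} E. Dupont, A. Goli\'nski, M. Alizadeh, Y. W. Teh, and A. Doucet, ``COIN: COmpression with Implicit Neural representations,'' arXiv:2103.03123, 2021.
\bibitem{Source} S. Sanjeet, S. Hosseinalipour, J. Xiong, M. Fujita, and B. D. Sahoo, ``Breaking the barriers of one-to-one usage of implicit neural representation in image compression: A linear combination approach with performance guarantees,'' arXiv:2409.13117, 2024.
\bibitem{Wortsman} M. Wortsman, M. Horton, C. Guestrin, A. Farhadi, and M. Rastegari, ``Learning neural network subspaces,'' \textit{ICML}, 2021.
\bibitem{FS} M. P. Friedlander and M. Schmidt, ``Hybrid deterministic-stochastic methods for data fitting,'' \textit{SIAM J. Sci. Comput.}, vol. 34, no. 3, pp. A1380--A1405, 2012.
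\bibitem{PKS} B. T. Polyak, I. A. Kuruzov, and F. S. Stonyakin, ``Stopping rules for gradient methods for non-convex problems with additive noise in gradient,'' arXiv:2205.07544, 2022.
\bibitem{Polyak} B. T. Polyak, ``Gradient methods for the minimisation of functionals,'' \textit{USSR Comput. Math. Math. Phys.}, vol. 3, no. 4, pp. 864--878, 1963.
\bibitem{Karimi} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition,'' \textit{ECML PKDD}, pp. 795--811, 2016.
\bibitem{ADZ} H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, ``Conditions for linear convergence of the gradient method for non-convex optimization,'' \textit{Optim. Lett.}, vol. 17, no. 5, pp. 1105--1125, 2023.
\bibitem{HL} W. Hong and S. Ling, ``Multi-step performance estimation for gradient descent under the Polyak-\L{}ojasiewicz condition,'' arXiv:2611.06713, 2026.
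\bibitem{CK} D. Cortild and L. Ketels, ``Exact worst-case rates for (proximal) gradient descent under a Polyak-\L{}ojasiewicz inequality,'' arXiv:2612.26582, 2026.
\end{thebibliography}
\end{document}
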